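# One Low-Pass Filter Suffices for Manifold Filter-Combine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold Filter-Combine Networks (MFCNs) may use any bank of spectral filters. The most restricted member of the family, the manifold GCN, applies one fixed heat filter $e^{-t\mathcal L}$ before every nonlinearity and has no skip connections. We prove that this restriction costs nothing in approximation power. On every closed manifold, for every smooth positive density and every $t>0$, manifold GCNs of all sufficiently large depths approximate any given MFCN, uniformly on compact sets of signals. Thus a network that blurs its features in every layer can approximate the identity, high-pass filters and wavelet scattering. If the smoothed inputs are injective, four layers approximate every continuous equivariant operator. The main theorem fails for a Gaussian density on the plane, and its proof uses compactness through the recurrence of a geodesic flow.

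## 1 Introduction

Geometric deep learning builds neural networks for signals on graphs and manifolds (Bronstein et al., 2017). On a manifold, convolution is often defined through a Laplacian $\mathcal L$ (Wang et al., 2021). Johnson et al. (2023) organized these networks into the MFCN framework and proved that their implementations on point clouds converge.

The examples in that framework differ mainly in their filters. Manifold ChebNets learn polynomial filters, and scattering networks use wavelets. The manifold GCN, modeled on Kipf and Welling (2017), has a single predesigned low-pass filter, which in the experiments of Johnson et al. is the heat operator. They suggest that richer filter banks may allow more general functions to be learned. This agrees with the common view that GCNs are limited by low-pass filtering (NT and Maehara, 2019) and lose information with depth (Oono and Suzuki, 2020).

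We ask whether the filter bank enlarges the class of operators that can be approximated. Even the identity map is a nontrivial test. In a manifold GCN of depth $\ell$, every path from input to output passes through exactly $\ell$ heat filters. The network cannot compare a feature with its own blur, and with linear activations it realizes only the filter $e^{-\ell t\mathcal L}$.

We show that, on a closed manifold, nonlinearity nevertheless recovers everything that a filter bank provides.

### 1.1 Contributions

1. Theorem 2 shows that manifold GCNs of every large depth approximate every MFCN. The signals need not be bandlimited or generic, the eigenvalues may be repeated, and no positional encoding is used.
2. Theorem 1 gives the geometric reason. Networks with a fixed total diffusion time can approximate the derivative of the heat flow with respect to that time.
3. Theorem 3 shows that four layers are universal among equivariant operators when the smoothed inputs are injective.
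4. Proposition 1 shows that Theorem 2 fails without compactness, even for a positive definite, trace-class heat filter.

### 1.2 Notation

We write $\mathcal M$ for a smooth, compact, connected Riemannian manifold without boundary, equipped with a probability measure $\mu$ of smooth positive density. We write $\mathcal N$ for a finite disjoint union of such manifolds. A signal is a function $F=(f_1,\dots,f_C)$ with $f_c\in L^2(\mu)$. The space $\mathcal C(\mathcal N)$ of continuous real functions carries the uniform norm, and $\operatorname{dist}$ refers to that norm.

The projection onto the $\lambda$-eigenspace of $\mathcal L$ is $\pi_\lambda$. The eigenfunctions with eigenvalue at most $\lambda$ span $\mathcal E_\lambda$, and $\Pi_\lambda$ is the projection onto this space. The bandlimited functions form $\mathcal E=\bigcup_\lambda\mathcal E_\lambda$. We set $\mathcal P_s=e^{-s\mathcal L}$, which on $\mathcal E$ also makes sense for $s<0$. The time $t>0$ is fixed throughout, and $\mathcal P=\mathcal P_t$.

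### 1.3 Organization

Section 2 covers background and earlier work. Section 3 defines the networks and gives the noncompact counterexample. Section 4 states the approximation results, and Section 5 concludes. The main proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Weighted Laplacians and the Heat Filter

For data of density $\rho$ on a $d$-dimensional manifold, the Laplacians of $\epsilon$-graphs and $k$-NN graphs converge to $-\frac1{2\rho}\operatorname{div}(\rho^\gamma\nabla f)$, with $\gamma=2$ and $\gamma=1-2/d$ respectively (Calder and García Trillos, 2022). After the metric is multiplied by $2\rho^{1-\gamma}$, both operators satisfy
$$\langle\mathcal Lf,f'\rangle_{L^2}=\int\langle\nabla f,\nabla f'\rangle\,d\mu .$$
We take this as the definition of $\mathcal L$, for an arbitrary smooth metric $g$. Gradients, geodesics and isometries always refer to $g$.

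The kernel $p_s(x,y)$ of $\mathcal P_s$ with respect to $\mu$ is smooth, symmetric and positive on each component. There it satisfies
$$-4s\log p_s(x,y)\longrightarrow d_g(x,y)^2\quad\text{uniformly as }s\to0 \tag{1}$$
(Varadhan, 1967; Norris, 1997). Between different components, $p_s=0$ and $d_g=\infty$.

### 2.2 Algebras of Functions

An *algebra* on a compact metric space $Y$ is a subalgebra of $\mathcal C(Y)$ containing the constants. Its *classes* are the maximal sets on which all its members are constant.

By the Stone–Weierstrass theorem, a closed algebra consists of all continuous functions that are constant on its classes. In particular, it is closed under composition with continuous functions. A partition of unity on the space of classes also shows that a continuous function varying by at most $\varepsilon$ on each class is within distance $\varepsilon$ of the algebra.

### 2.3 Expressive Power on Graphs and Manifolds

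Xu et al. (2019) compared aggregate-combine networks with the Weisfeiler–Leman test. Geerts et al. (2021) showed that plain GCNs cannot simulate this test step by step, and that a learnable weight on a vertex's own feature repairs the defect. Vasileiou et al. (2026) showed that message passing and learnable spectral filtering have equal approximation power on graphs with uniformly bounded spectra.

In the continuum, Keriven et al. (2021) and Böker et al. (2023) proved approximation theorems for limits of graph networks. Sharp et al. (2022) showed that diffusion at variable times, followed by pointwise maps, represents radial convolutions. Lanthaler et al. (2023) showed that a single global average suffices for universality when it is combined with pointwise maps and positional encodings. These architectures either have access to unfiltered features or can vary their filters. The manifold GCN can do neither, and we know of no earlier result comparing its approximation power with that of general MFCNs.

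Our passage from separation to approximation is standard; see Azizian and Lelarge (2021). Appendix A borrows a viewpoint from Lytchak and Radeschi (2018), Mendes and Radeschi (2020), and Lin et al. (2025). They relate algebras preserved by the Laplacian to equidistant decompositions of spheres and homogeneous spaces, and follow the fibers along normal geodesics. Here the manifold is arbitrary, and preservation by $\mathcal L$ is what must be proved.

## 3 Manifold GCNs

The Filter, Combine-Features and Combine-Filters steps of an MFCN are linear. After composing them, each layer has the form
$$f_k^{(j+1)}=\sigma^{(j)}\Big(\sum_i w^{(j)}_{k,i}(\mathcal L)f_i^{(j)}+b_k^{(j)}\Big).$$
By an *MFCN* we mean a finite composition of such layers, with bounded frequency responses $w^{(j)}_{k,i}$, Lipschitz activations and constant biases. The identity is an allowed activation. We consider scalar outputs, since several networks can be run side by side.

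**Definition 1 (Manifold GCN).** Fix a continuous, non-polynomial activation $\sigma$. A manifold GCN of depth $\ell\ge1$ is a map $\Phi(F)=F^{(\ell)}\theta$, where
$$F^{(0)}=F,\qquad F^{(j+1)}=\sigma\big(\mathcal PF^{(j)}\Theta^{(j)}+\mathbf b^{(j)}\big).$$
The widths, the matrices $\Theta^{(j)}$, the constant biases $\mathbf b^{(j)}$ and the readout vector $\theta$ are arbitrary.

Johnson et al. write this layer without biases. For ReLU, allowing biases amounts to adding one constant input channel.

One network may be applied on several manifolds, as in manifold classification. We therefore use the following sets of inputs.

**Definition 2 (Data set).** A data set $\mathcal K$ is a finite disjoint union of compact sets $K_i\subset L^2(\mathcal M_i,\mathbb R^{1\times C})$.

### 3.1 A Noncompact Example

On $\mathbb R^2$, let $\mu$ have density proportional to $e^{-x_1^2/2-x_2^2}$. Then $\mathcal L=-\Delta+x_1\partial_1+2x_2\partial_2$. As on a closed manifold, $\mathcal P$ is positive definite and trace class, with a positive kernel and a spectral gap.

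**Proposition 1.** *In this setting, let $f=x_1+x_2$ and let $\sigma$ be Lipschitz. Every manifold GCN, of any depth and width, satisfies*
$$\|\Phi(f)-f\|_{L^2}^2\ge(1-e^{-t})^2/3 .$$

*Proof.* By Mehler's formula, $\mathcal P$ maps a function of $x_1+qx_2$ to a function of $x_1+e^{-t}qx_2$. Hence an output of depth $\ell$ is a function of $x_1+qx_2$ with $q=e^{-\ell t}$. The conditional variance of $f$ given this variable is $(1-q)^2/(2+q^2)$. ∎

## 4 Approximation Analysis

We first describe what a given depth can compute. Regard a network as a function $(F,x)\mapsto\Phi(F)(x)$ on the compact space $Y=\bigsqcup_iK_i\times\mathcal M_i$, and let $\mathcal P$ act in the variable $x$.

**Lemma 1.** *The uniform closure $\mathbf A_\ell$ of the manifold GCNs of depth $\ell$ is an algebra on $Y$. As closed algebras, $\mathbf A_1$ is generated by the functions $\mathcal Pf_c(x)$, and $\mathbf A_{\ell+1}$ is generated by $\mathcal P\mathbf A_\ell$.*

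*Proof.* Let $\mathcal O_0$ be the span of the input channels and $\mathcal O_\ell$ the vector space of outputs of depth $\ell$. Then $\mathcal O_{\ell+1}$ is spanned by the functions $\sigma(v+b)$ with $v\in\mathcal P\mathcal O_\ell$ and $b\in\mathbb R$. Shallow networks with a continuous non-polynomial activation approximate all continuous functions on compact subsets of Euclidean space (Leshno et al., 1993). So the closure of $\mathcal O_{\ell+1}$ is the closed algebra generated by $\mathcal P\mathcal O_\ell$. Finally, $\mathcal P$ is a contraction on $\mathcal C(Y)$. ∎

For a single signal $F$ on $\mathcal N$, we write $\mathcal A_\ell(F)\subset\mathcal C(\mathcal N)$ for the corresponding algebras. They form a *chain*, by which we mean a sequence of closed algebras with
$$\mathcal P\mathcal A_m\subset\mathcal A_{m+1}.$$
There is no assumption that $\mathcal A_m\subset\mathcal A_{m+1}$. In Proposition 1 the level sets rotate from layer to layer and never become finer. We need to rule out such motion on a compact manifold.

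To do so, we temporarily allow the layers to have different diffusion times. For $\mathbf s=(s_1,\dots,s_q)\in(0,\infty)^q$, put $|\mathbf s|=\sum_js_j$ and
$$N(\mathbf s;f)=Q_q\big(\mathcal P_{s_q}Q_{q-1}(\cdots Q_1(\mathcal P_{s_1}f)\cdots)\big), \tag{2}$$
where the $Q_j$ are polynomial maps between Euclidean spaces and $Q_q$ is scalar. Let $\mathcal G_s(f)$ be the set of all functions (2) with $|\mathbf s|=s$. Inserting identity maps refines the partition of $s$, so any two such networks can be run side by side. Hence $\mathcal G_s(f)$ is an algebra.

**Theorem 1.** *For every $f\in\mathcal C(\mathcal N)$ and $s>0$, the function $\mathcal L\mathcal P_sf$ lies in the uniform closure of $\mathcal G_s(f)$.*

A difference quotient in $s$ is not available here, since every path has total diffusion time exactly $s$. The proof is in Appendix A. In Appendix B we return to the fixed time $t$ and deduce two facts about chains. The first says that every frequency component of every feature is eventually isolated.

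**Lemma 2.** *Let $(\mathcal A_m)_{m\ge1}$ be a chain on $\mathcal N$, and put*
$$\mathcal A_\infty=\{f\in\mathcal C(\mathcal N):\operatorname{dist}(f,\mathcal A_m)\to0\}.$$
*Then $\mathcal A_\infty$ is a closed algebra. It contains $\pi_\lambda f$ for every $\lambda$ and every $f\in\mathcal A_m$, $1\le m\le\infty$.*

The second says that an eigenfunction, once well approximated, is not lost at a later depth. This holds uniformly over chains.

**Lemma 3.** *Let $(\mathcal A^k_m)_{m\ge1}$, $k=1,2,\dots$, be chains on $\mathcal N$. Let $\phi$ be an eigenfunction and let $n_k\le\ell_k$. If $\operatorname{dist}(\phi,\mathcal A^k_{n_k})\to0$, then $\operatorname{dist}(\phi,\mathcal A^k_{\ell_k})\to0$.*

These lemmas give our main result, which is proved in Appendix C.

**Theorem 2.** *Let $t>0$, let $\mathcal K$ be a data set, let $\Psi$ be an MFCN, and let $\varepsilon>0$. For every sufficiently large $\ell$, there is a manifold GCN $\Phi$ of depth exactly $\ell$ such that*
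$$\sup_{F\in\mathcal K}\|\Phi(F)-\Psi(F)\|_{L^2}\le\varepsilon .$$
*The same holds in the uniform norm if each $K_i$ is a compact set of continuous signals in that norm and the filters of $\Psi$ are bounded operators on each $\mathcal C(\mathcal M_i)$.*

The condition on the filters holds for polynomials in heat operators. It therefore covers manifold ChebNets and diffusion wavelets.

**Remark 1.** The approximation requires large weights. Let $\sigma$ be non-expansive, and let $A$ be the product of the maximal absolute column sums of the matrices $\Theta^{(j)}$ and $\theta$. For a unit eigenfunction $\phi$ with eigenvalue $\lambda$, we have $\|\Phi(\phi)-\Phi(0)\|_{L^2}\le Ae^{-t\lambda}$. Approximating the identity on $\{0,\phi\}$ therefore requires $A\ge(1-2\varepsilon)e^{t\lambda}$. Thus Theorem 2 is consistent with oversmoothing results, such as that of Oono and Suzuki (2020), which assume bounds on the weights.

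Theorem 2 gives no explicit depth. We can give one for a natural class of inputs. Call an operator $\Psi$ on $\mathcal K$ *equivariant* if $\Psi(F)=\Psi(F')\circ T$ whenever $F,F'\in\mathcal K$ and $F=F'\circ T$ for a measure-preserving isometry $T$ between their manifolds. Every MFCN is equivariant.

**Theorem 3.** *Suppose that $x\mapsto\mathcal PF(x)$ is injective for every $F\in\mathcal K$. Then every continuous equivariant operator $\Psi$, mapping each $K_i$ into $L^2(\mathcal M_i)$, is a uniform limit on $\mathcal K$ of manifold GCNs of depth four.*

Appendix D contains the proof. The hypothesis holds for small $t$ when the input is the ambient coordinate map of an embedded manifold, because $\mathcal P_tF\to F$ in $C^1$. Johnson et al. use coordinates as the input in their classification experiment.

## 5 Conclusions

On a closed manifold, one heat filter with an arbitrary fixed diffusion time has the approximation power of all spectral filter banks together. The benefit of a richer bank therefore lies in depth, width, weight size or ease of training. We have not bounded the width, and Theorem 2 does not bound the depth. It remains open whether a fixed depth suffices for all inputs, and which other low-pass filters can replace the heat filter.

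## Appendix A The Proof of Theorem 1

Fix $f$ and $s$, and abbreviate $\mathcal G_{s'}=\mathcal G_{s'}(f)$. Let $\mathcal D$ be the closure of $\mathcal G_s$. In this appendix, classes are those of $\mathcal D$, and $x\sim x'$ means that $x$ and $x'$ lie in the same class. A *class function* is a function that is constant on classes. Put
$$\mathcal V=\bigcup_{0<\delta<s}\mathcal P_\delta\mathcal G_{s-\delta}.$$
These sets increase as $\delta$ decreases, so $\mathcal V$ is a vector space of smooth functions. It contains $\mathcal P_sf$ and generates $\mathcal G_s$. It suffices to show that $\mathcal La$ is a class function for every $a\in\mathcal V$.

The plan is to show that geodesics carry classes to classes, while tilting their conditional measures by $e^{-\tau\mathcal La}$. Recurrence then forces this tilt to be constant.

Any $a\in\mathcal G_s$ can be written as $Q(\mathcal P_{\delta_0}f_1,\dots,\mathcal P_{\delta_0}f_n)$, where $Q$ is a polynomial, $f_i\in\mathcal G_{s-\delta_0}$, and $\delta_0>0$ is as small as we like. For complex $\zeta$ with $\operatorname{Re}\zeta<\delta_0$, put
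$$a^\zeta=Q(\mathcal P_{\delta_0-\zeta}f_1,\dots,\mathcal P_{\delta_0-\zeta}f_n).$$
This is holomorphic in $\zeta$ in the uniform norm, and $a^0=a$. For $a\in\mathcal V$ we take $Q$ to be the identity, so that $a^\zeta=a+\zeta\mathcal La+O(|\zeta|^2)$.

For real $0<\delta<\delta_0$ we have $a^\delta\in\mathcal G_{s-\delta}$. Therefore
$$\mathcal P_\delta\big[\Lambda(a^\delta,c^\delta)\big]\in\mathcal D\qquad\text{for all }a,c\in\mathcal G_s\text{ and all continuous }\Lambda . \tag{3}$$

### A.1 The Classes Are Equidistant

**Lemma 4.** *For every class $S$, the function $d_g(\cdot,S)$ is a class function. If $a,c$ are smooth class functions, then so is $\langle\nabla a,\nabla c\rangle$.*

*Proof.* Let $a\in\mathcal G_s$. By (3), $-\delta\log\mathcal P_\delta(e^{-a^\delta/\delta})$ is a class function. By (1), it converges as $\delta\to0$ to
$$x\mapsto\min_y\big(a(y)+d_g(x,y)^2/4\big).$$
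So this minimum is a class function for every $a\in\mathcal G_s$, and hence for every $a\in\mathcal D$. Take $a=na_0$, where $a_0\in\mathcal D$ is nonnegative and vanishes exactly on $S$. Letting $n\to\infty$ gives the first claim.

It follows that balls of equal radius about equivalent points meet the same classes. For a smooth class function $a$, the function
$$|\nabla a|(x)=\lim_{\varepsilon\to0}\varepsilon^{-1}\Big(\sup_{d_g(x,y)<\varepsilon}a(y)-a(x)\Big)$$
is therefore a class function. Polarization gives the second claim. ∎

A *fibration* is an open set $U\subset\mathcal N$ with a diffeomorphism $U\cong B\times S$, where $B\subset\mathbb R^r$ is open, $S$ is a compact manifold, and each fiber $\{y\}\times S$ lies in one class. The manifold $S$ may be disconnected, with components of different dimensions. We write $u=(u_1,\dots,u_r)$ for the projection to $B$.

A fibration is a *chart* if $B$ is a ball, each fiber is an entire class, and each $u_j$ is the restriction of an element of $\mathcal V$. We allow $r=0$.

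**Lemma 5.** *The union of the charts is dense in $\mathcal N$.*

*Proof.* Let $O$ be open and nonempty, and let $O'$ be the union of the classes meeting $O$. By Lemma 4, $O'$ is open. Let $r$ be the maximum over $x\in O'$ of $\dim\{da(x):a\in\mathcal V\}$. Suppose it is attained at $x_0$ by $u_1,\dots,u_r\in\mathcal V$. By Lemma 4, the set
$$O''=O'\cap\{\det(\langle\nabla u_i,\nabla u_j\rangle)\ne0\}$$
is an open union of classes.

By maximality of $r$, every $a\in\mathcal V$ is locally constant on the level sets of $u$ in $O''$. The class $S$ of $x_0$ is therefore open in such a level set. Being compact, it is a compact submanifold of codimension $r$. It also meets $O$.

Choose $\varepsilon>0$ smaller than half the distance between any two components of $S$. Make it so small that the $\varepsilon$-neighborhood of $S$ lies in $O''$, and that $u$ and the nearest-point projection together embed this neighborhood in $\mathbb R^r\times S$. Let $B$ be a ball about $u(x_0)$ such that $B\times S$ lies in the image, and let $U$ be its preimage.

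Let $x\in U$. Every point equivalent to $x$ has the same distance to $S$ and the same value of $u$, so it lies in the fiber of $x$. Conversely, Lemma 4 shows that the class of $x$ passes within $\varepsilon$ of every point of $S$. It therefore meets every component of the fiber, and so contains the fiber. Thus $U$ is a chart meeting $O$. ∎

### A.2 Transport Along Geodesics

Let $G_\tau$ be the geodesic flow on $T^*\mathcal N$, with Hamiltonian $|\xi|^2/2$. Given a fibration and $z=(y,\eta)\in T^*B=B\times\mathbb R^r$, define the lifted fiber
$$S_z=\Big\{\big(x,\textstyle\sum_j\eta_j\,du_j(x)\big):x\in U,\ u(x)=y\Big\}.$$
These sets are pairwise disjoint. Let $\mu_z$ be the lift to $S_z$ of the conditional probability measure of $\mu$ on the fiber over $y$. It has full support in $S_z$ and depends continuously on $z$. In a chart, we also define a function on $S_z$ by
$$H_z=-\sum_j\eta_j\,\mathcal Lu_j .$$

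We use semiclassical measures (Zworski, 2012, Chapters 5, 11, 14 and 15). Every bounded family $\psi_\hbar$ in $L^2$ has, along a subsequence $\hbar\to0$, a measure $m$ on $T^*\mathcal N$ such that
$$\langle\operatorname{Op}_\hbar(\alpha)\psi_\hbar,\psi_\hbar\rangle\to\int\alpha\,dm\qquad\text{for all }\alpha\in C_c^\infty(T^*\mathcal N).$$
We need three standard facts.

- The measure depends locally on the family, and it is unchanged by perturbations that tend to zero in $L^2$.
- For smooth $c$ and smooth real $a$, the family $ce^{ia/\hbar}$ has measure $(da)_*(|c|^2\mu)$.
- By Egorov's theorem, $e^{-i\hbar\tau\mathcal L/2}\psi_\hbar$ has measure $(G_\tau)_*m$.

**Lemma 6.** *Let $U$ be a chart, let $z\in T^*B$ and $\tau\ne0$, and let $U'$ be a fibration. Primes mark the objects belonging to $U'$.*

*(a) The set $G_\tau S_z\cap T^*U'$ is a union of lifted fibers $S'_{z'}$.*

*(b) If this set is nonempty and $U'$ is a chart, then $G_\tau S_z=S'_{z'}$ for some $z'$. Moreover, $\mu'_{z'}$ is proportional to $(G_\tau)_*(e^{\tau H_z}\mu_z)$, and $H'_{z'}\circ G_\tau-H_z$ is constant on $S_z$.*

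*Proof.* Let $\mathcal H$ be the closure of $\mathcal D+i\mathcal D$ in $L^2$. Call a measure on $T^*\mathcal N$ a *mixture* if its restriction to $T^*U'$ has the form $\int\mu'_{z'}\,d\bar m(z')$.

Every semiclassical measure of a bounded family in $\mathcal H$ is a mixture. Indeed, on $U'\cong B'\times S'$ the family has the form $\chi_\hbar\otimes1$. Pass to a subsequence along which $\chi_\hbar$ has a measure on $T^*B'$. Testing against product symbols in local coordinates shows that the second factor contributes zero frequency and the conditional measure of $\mu$.

Weak limits of mixtures are also mixtures, because averaging over the measures $\mu'_{z'}$ preserves continuity and compact support.

Write $z=(y,\eta)$, put $a=\sum_j\eta_ju_j\in\mathcal V$, and let $c\in\mathcal G_s$. For fixed $\hbar>0$, consider
$$\psi(\zeta)=\mathcal P_\zeta\big(c^\zeta\exp(ia^\zeta/\hbar)\big).$$
This $L^2$-valued function is holomorphic for $0<\operatorname{Re}\zeta<\delta_0$ and continuous up to the imaginary axis. By (3), it lies in $\mathcal H$ for real $\zeta$. By the identity theorem, it lies in $\mathcal H$ throughout. At $\zeta=i\hbar\tau/2$ we obtain
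$$\psi(i\hbar\tau/2)=e^{-i\hbar\tau\mathcal L/2}\big(c\,e^{-\tau\mathcal La/2}\,e^{ia/\hbar}\big)+O_{L^2}(\hbar).$$
Hence $(G_\tau)_*(da)_*(c^2e^{-\tau\mathcal La}\mu)$ is a mixture. By density, this holds for every $c\in\mathcal D$.

Bump functions of $u$ supported in $U$ are continuous class functions, so they belong to $\mathcal D$. Concentrating them at $y$ shows that
$$m=(G_\tau)_*(e^{\tau H_z}\mu_z)$$
is a mixture. Its support is $G_\tau S_z$, which proves (a).

For (b), choose $S'_{z'}\subset G_\tau S_z$. Applying (a) with the charts exchanged shows that $G_{-\tau}S'_{z'}$ is a union of lifted fibers of $U$. It lies in $S_z$, so it equals $S_z$.

The mixture $m$ is now supported on one lifted fiber, so it is proportional to $\mu'_{z'}$. In the same way, $(G_{-\tau})_*(e^{-\tau H'_{z'}}\mu'_{z'})$ is proportional to $\mu_z$. Substituting one relation into the other shows that $\exp(\tau(H_z-H'_{z'}\circ G_\tau))$ is constant. ∎

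### A.3 Recurrence

The lifted fibers may fill only a null subset of $T^*\mathcal N$. We therefore run Poincaré's recurrence argument on a space of fibers.

**Lemma 7.** *Let $U$ be a chart with $r\ge1$, let $O\subset T^*B$ be open and nonempty, and let $\tau_0>0$. Then $G_\tau S_z=S_{z'}$ for some $z,z'\in O$ and some $\tau\ge\tau_0$.*

*Proof.* We may assume that $O$ is relatively compact. Fix a fiber $S$ of $U$. Its normal exponential map is
$$E(\eta,x)=\exp_x\Big(\sum_j\eta_j\nabla u_j(x)\Big),\qquad(\eta,x)\in\mathbb R^r\times S .$$
Focal points are isolated along each normal geodesic, so $E$ is a local diffeomorphism off a closed null set. Consequently, preimages of null sets are null, and preimages of dense open sets are dense.

If $E(\eta,x)$ lies in a chart, Lemma 6(b) shows that $E(\eta,S)$ is one class. By Lemma 5 and continuity, $E(\eta,S)$ lies in one class for every $\eta$.

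Let $D$ be the set of $\eta$ for which the geodesic $\theta\mapsto E(\theta\eta,x)$ minimizes the distance from $S$ up to some time $\theta>1$. By Lemma 4, neither the speed of this geodesic nor its distance from $S$ depends on $x$. So $D$ does not depend on $x$.

The cut time of a compact submanifold is continuous, and its cut locus is a closed null set (see Itoh and Tanaka, 2001). Thus $D$ is bounded and open, and $E$ maps $D\times S$ diffeomorphically onto an open set $U^*$. This set has full measure in the components of $\mathcal N$ that meet $U$. It is a fibration, and we write $S^*_w$, $w\in T^*D$, for its lifted fibers.

For $x_1\in S$, let $\iota(y,\eta)$ be the point of $S_{(y,\eta)}$ above $(y,x_1)\in B\times S$. The statement about null preimages holds for the normal exponential map of every fiber of $U$. By Fubini's theorem, we can therefore choose $x_1$ so that, for every integer $n\ge1$, the open set
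$$O_n=\{z\in O:G_{n\tau_0}\iota(z)\in T^*U^*\}$$
has full measure in $O$. By Lemma 6(a), there is a smooth map $R_n:O_n\to T^*D$ with
$$G_{n\tau_0}\iota(z)\in S^*_{R_nz}\subset G_{n\tau_0}S_z. \tag{4}$$
These maps have three properties.

1. Each $R_n$ is injective, by (4) and the disjointness of the sets $S_z$.
2. Each $R_n$ preserves Lebesgue measure. In any fibration, the symplectic form of $T^*\mathcal N$, restricted to the union of the lifted fibers, is the pullback of the symplectic form of the base cotangent bundle. Since $G_{n\tau_0}$ is symplectic, so is $R_n$.
3. All their images lie in one bounded subset of $\mathbb R^{2r}$. Indeed, if $R_nz=(\eta,\xi)$, then $\eta\in D$, and $\xi$ is the pullback under $E(\cdot,x_1)$ of a covector in $S^*_{R_nz}$. The length of that covector is bounded independently of $n$ and $z$, by (4). The differential of $E(\cdot,x_1)$ is bounded on $D$.

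Two of the images must therefore meet, say $R_nz'=R_{n'}z$ with $n<n'$. By (4), $G_{(n'-n)\tau_0}S_z$ meets $S_{z'}$. Lemma 6(b) shows that these two sets are equal. ∎

### A.4 Completing the Proof

We claim that in any chart, $H_z$ is constant on $S_z$. This is trivial if $r=0$. Otherwise, put $h_z=\max_{S_z}H_z-H_z\ge0$ and
$$\beta(z,\tau)=\frac{\int h_z\,e^{-\tau h_z}\,d\mu_z}{\int e^{-\tau h_z}\,d\mu_z}.$$
This function is continuous. It is nonincreasing in $\tau$, since its derivative is minus a variance. It tends to zero as $\tau\to\infty$, since $\mu_z$ has full support and $\min h_z=0$.

Suppose that $H_{z_0}$ is not constant, so that $\beta(z_0,0)>0$. We can then choose $\tau_0>0$ and a neighborhood $O$ of $z_0$ such that
$$\sup_{z\in O}\beta(z,\tau_0)<\inf_{z\in O}\beta(z,0). \tag{5}$$
Take $z,z'\in O$ and $\tau\ge\tau_0$ from Lemma 7. By Lemma 6(b), $h_{z'}\circ G_\tau=h_z$, and $\mu_{z'}$ is the normalized image of $e^{-\tau h_z}\mu_z$. Hence
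$$\beta(z',0)=\beta(z,\tau)\le\beta(z,\tau_0),$$
which contradicts (5). This proves the claim, so each $\mathcal Lu_j$ is constant on the fibers of the chart.

On the chart, any $a\in\mathcal V$ equals $\alpha\circ u$ for a smooth function $\alpha$. Then
$$\mathcal La=\sum_j(\partial_j\alpha)(u)\,\mathcal Lu_j-\sum_{i,j}(\partial_i\partial_j\alpha)(u)\,\langle\nabla u_i,\nabla u_j\rangle$$
is constant on the fibers, by Lemma 4.

Finally, let $x\sim x'$ be arbitrary. By Lemma 5, there are points $x_k\to x$ lying in charts. By Lemma 4, there are points $x_k'\sim x_k$ with $x'_k\to x'$. Thus $\mathcal La(x)=\mathcal La(x')$, and so $\mathcal La\in\mathcal D$. ∎

## Appendix B The Proofs of Lemmas 2 and 3

We first transfer Theorem 1 from arbitrary diffusion times to multiples of $t$.

**Lemma 8.** *The following subspaces of $\mathcal E$ are invariant under $\mathcal L$, and hence under every $\pi_\lambda$.*

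*(a) For a chain $(\mathcal A_m)_{m\ge1}$, the space $W=\{w\in\mathcal E:\mathcal P^{-m}w\perp\mathcal A_m\text{ for all }m\ge1\}$.*

*(b) For a chain $(\mathcal B_m)_{m\le0}$, the space $Z=\{a\in\mathcal E:\mathcal P^ma\in\mathcal B_m\text{ for all }m\le0\}$.*

*Proof.* By a *Dirichlet series* we mean a function $s\mapsto\sum_ne^{-\nu_ns}c_n$ that converges absolutely for every $s>0$. The real exponents $\nu_n$ increase to infinity, and the coefficients lie in $\mathbb R$ or $\mathcal C(\mathcal N)$. Such series are preserved by sums, products and bounded linear maps. By Weyl's law and polynomial bounds on eigenfunctions, $s\mapsto\mathcal P_sf$ is one of them.

A scalar Dirichlet series that vanishes at $t,2t,3t,\dots$ vanishes identically, since its first nonzero term would dominate as $s\to\infty$. Now suppose that $\Xi(\mathbf s)$ is a scalar Dirichlet series in each variable separately and vanishes on $\{t,2t,\dots\}^q$. Freeing one variable at a time gives $\Xi=0$ on $(0,\infty)^q$.

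(a) Let $w\in W$ and $f\in\mathcal A_m$. For a network (2), put
$$\Xi(\mathbf s)=\langle N(\mathbf s;f),\mathcal P_{-mt-|\mathbf s|}w\rangle .$$
This is a Dirichlet series in each variable. It vanishes when all $s_j$ are multiples of $t$, because then $N(\mathbf s;f)\in\mathcal A_{m+|\mathbf s|/t}$. Hence $\mathcal G_s(f)\perp\mathcal P_{-mt-s}w$ for every $s>0$. Theorem 1 gives
$$0=\langle\mathcal L\mathcal P_sf,\mathcal P_{-mt-s}w\rangle=\langle f,\mathcal P^{-m}\mathcal Lw\rangle .$$
Thus $\mathcal Lw\in W$.

(b) Let $a\in Z$, and let $\omega$ be a continuous linear functional on $\mathcal C(\mathcal N)$ that annihilates $\mathcal B_m$. Put
$$\Xi(\mathbf s)=\omega\big(N(\mathbf s;\mathcal P_{mt-|\mathbf s|}a)\big).$$
The features entering layer $j$ are finite exponential sums in $s_j$, so $\Xi$ is again a Dirichlet series in each variable. It vanishes when all $s_j$ are multiples of $t$, and therefore vanishes identically. By the Hahn–Banach theorem, $\mathcal G_s(\mathcal P_{mt-s}a)\subset\mathcal B_m$. Theorem 1 gives $\mathcal P^m\mathcal La\in\mathcal B_m$. ∎

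*Proof of Lemma 2.* It is immediate from the definition that $\mathcal A_\infty$ is a closed algebra.

Let $W$ be as in Lemma 8(a). Since $\mathcal P^{-m}W=W$, every $\mathcal A_m$ is orthogonal to $W$, and so is $\mathcal A_\infty$. If $f$ lies in one of these algebras, then $\phi=\pi_\lambda f$ is also orthogonal to $W$.

The finite-dimensional spaces
$$W_m=\{w\in\mathcal E_\lambda:\mathcal P^{-m}w\perp\mathcal A_m\}$$
decrease with $m$, because $\mathcal P\mathcal A_m\subset\mathcal A_{m+1}$. So $W_m=W\cap\mathcal E_\lambda$ for some $m$. For this $m$, the orthogonal complement of $\Pi_\lambda\mathcal A_m$ in $\mathcal E_\lambda$ is $\mathcal P^{-m}W_m=W\cap\mathcal E_\lambda$.

It follows that $\phi=\Pi_\lambda a$ for some $a\in\mathcal A_m$. The functions $e^{jt\lambda}\mathcal P^ja\in\mathcal A_{m+j}$ then converge uniformly to $\phi$. ∎

*Proof of Lemma 3.* Suppose the conclusion fails. After passing to a subsequence,
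$$\inf_k\operatorname{dist}(\phi,\mathcal A^k_{\ell_k})>0. \tag{6}$$
Let $\lambda$ be the eigenvalue of $\phi$. Consider $\mathcal L$-invariant spaces $V$ with $\phi\in V\subset\mathcal E_\lambda$. Call $V$ *attainable* if, along some further subsequence and for some choice of indices $n_k\le\ell_k$, we have $\operatorname{dist}(v,\mathcal A^k_{n_k})\to0$ for all $v\in V$. The span of $\phi$ is attainable. Fix an attainable $V$ of maximal dimension, together with its subsequence and indices.

Let $\varphi_i$ be an orthonormal basis of eigenfunctions of $V$, with eigenvalues $\nu_i$. Choose $\varphi_i+e_i^k\in\mathcal A^k_{n_k}$ with $e_i^k\to0$ uniformly. After recombining these functions by matrices tending to the identity, we may assume that $e_i^k\perp V$.

Write $e_i^k=\psi_i^k+\chi_i^k$, where $\psi_i^k$ collects the components with eigenvalue less than $\nu_i$. Then $\psi_i^k\perp V$. With $\mathcal R_i=e^{t\nu_i}\mathcal P$, we have
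$$\varphi_i+\mathcal R_i^m\psi_i^k+\mathcal R_i^m\chi_i^k\in\mathcal A^k_{n_k+m},\qquad\sup_{m\ge0}\|\mathcal R_i^m\chi_i^k\|_\infty\to0. \tag{7}$$
The limit holds because $\mathcal R_i$ is an $L^2$ contraction on frequencies at least $\nu_i$, and is bounded from $L^2$ to $\mathcal C(\mathcal N)$.

Put $\eta_k(m)=\max_i\|\mathcal R_i^m\psi_i^k\|_{L^2}$. Then $\eta_k(0)\to0$ and $\eta_k(m+1)\le e^{t\lambda}\eta_k(m)$. By (6) and (7), there is an $\eta>0$ with $\eta_k(\ell_k-n_k)\ge\eta$ for large $k$.

Let $m_k\le\ell_k-n_k$ be the first index with $\eta_k(m_k)\ge\eta$. Then $m_k\to\infty$ and $\eta_k(m_k)\le e^{t\lambda}\eta$. Along a subsequence, $\mathcal R_i^{m_k}\psi_i^k\to\psi_i\in\mathcal E_\lambda$. The $\psi_i$ are orthogonal to $V$ and are not all zero.

For $m\le0$, define
$$\mathcal B_m=\{f\in\mathcal C(\mathcal N):\operatorname{dist}(f,\mathcal A^k_{n_k+m_k+m})\to0\}.$$
These algebras form a chain, and (7) gives $\mathcal R_i^m(\varphi_i+\psi_i)\in\mathcal B_m$ for all $m\le0$. By Lemma 8(b), every frequency component of $\varphi_i+\psi_i$ lies in $\mathcal B_0$. These components span an attainable space that strictly contains $V$, a contradiction. ∎

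## Appendix C The Proof of Theorem 2

We first reduce to bandlimited filters. Replace each filter $w(\mathcal L)$ by $w(\mathcal L)\mathcal P_\delta\Pi_\lambda$, where $\delta\to0$ and $\lambda=\lambda(\delta)$ is so large that $\|\mathcal P_\delta(I-\Pi_\lambda)\|_{L^2\to\mathcal C}\le\delta$ on every $\mathcal M_i$.

The new filters are uniformly bounded and converge strongly to the old ones on $L^2$. Under the second hypothesis of the theorem, the same is true on $\mathcal C(\mathcal M_i)$. The resulting networks have a common Lipschitz constant and converge to $\Psi$ at each input, so they converge uniformly on $\mathcal K$.

We may thus assume that all filters of $\Psi$ are bandlimited. Then $\Psi$ defines a continuous function on $Y$, and it suffices to prove that $\operatorname{dist}(\Psi,\mathbf A_\ell)\to0$.

Suppose this fails. By Section 2.2, there are $\varepsilon>0$, depths $\ell_k\to\infty$, and points $(F_k,x_k)$ and $(F'_k,x'_k)$ in a common class of $\mathbf A_{\ell_k}$, such that
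$$|\Psi(F_k)(x_k)-\Psi(F'_k)(x'_k)|\ge\varepsilon .$$
Along a subsequence, these points converge to $(F,x)$ and $(F',x')$, on fixed manifolds $\mathcal M$ and $\mathcal M'$. Let $\mathcal N=\mathcal M\sqcup\mathcal M'$, using two copies if the manifolds coincide. Join the signals to obtain $\widetilde F_k\to\widetilde F$ on $\mathcal N$. The function $v=\Psi(\widetilde F)$ satisfies
$$|v(x)-v(x')|\ge\varepsilon. \tag{8}$$

Apply Lemma 2 to the chain $\mathcal A_m(\widetilde F)$. Its limit algebra $\mathcal A_\infty$ contains $\pi_\lambda\widetilde f_c=e^{t\lambda}\pi_\lambda\mathcal P\widetilde f_c$ for each input channel $\widetilde f_c$. It is closed under bandlimited filters and under activations. By induction over the layers of $\Psi$, the function $v$ is a continuous function of finitely many eigenfunctions $\phi\in\mathcal A_\infty$.

A fixed GCN depends continuously on its input. So for each such $\phi$ and each fixed $m$,
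$$\limsup_{k\to\infty}\operatorname{dist}(\phi,\mathcal A_m(\widetilde F_k))\le\operatorname{dist}(\phi,\mathcal A_m(\widetilde F)).$$
The right side tends to zero as $m\to\infty$. Choosing $n_k\le\ell_k$ to grow slowly enough, we obtain $\operatorname{dist}(\phi,\mathcal A_{n_k}(\widetilde F_k))\to0$. Lemma 3 allows us to replace $n_k$ by $\ell_k$.

Consequently $\operatorname{dist}(v,\mathcal A_{\ell_k}(\widetilde F_k))\to0$. Every element of $\mathcal A_{\ell_k}(\widetilde F_k)$ takes equal values at $x_k$ and $x_k'$. Hence $v(x)=v(x')$, contradicting (8). ∎

## Appendix D The Proof of Theorem 3

The operators $\mathcal P_\delta\Psi$ are equivariant and converge to $\Psi$ in $L^2$, uniformly on $\mathcal K$. So we may assume that $\Psi\in\mathcal C(Y)$.

Let $(F,x)$ and $(F',x')$, on manifolds $\mathcal M$ and $\mathcal M'$, lie in one class of $\mathbf A_4$. By Lemma 1 and Section 2.2, it suffices to find a measure-preserving isometry $T$ with $F=F'\circ T$ and $Tx=x'$. Let $\mathcal A_j$ be the chain of the joined signal on $\mathcal M\sqcup\mathcal M'$. Primes mark the objects belonging to $\mathcal M'$.

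Each $\mathcal A_j$ separates the points of $\mathcal M$, and also those of $\mathcal M'$. For $j=1$ this is the hypothesis. It passes from $j$ to $j+1$ by Stone–Weierstrass, since $\mathcal P$ has dense range in the continuous functions.

Suppose that $y\in\mathcal M$ and $y'\in\mathcal M'$ lie in one class of $\mathcal A_{j+1}$. Then
$$\int_{\mathcal M}p_t(y,\cdot)\,a\,d\mu=\int_{\mathcal M'}p_t'(y',\cdot)\,a\,d\mu'\qquad\text{for all }a\in\mathcal A_j. \tag{9}$$
If some class of $\mathcal A_j$ missed one of the manifolds, there would be a nonzero, nonnegative $a\in\mathcal A_j$ vanishing on that manifold. This contradicts (9), because the kernels are positive. So every class of $\mathcal A_j$ has exactly one point in each manifold. The resulting bijection $T_j:\mathcal M\to\mathcal M'$ has a closed graph and is thus a homeomorphism.

Starting from $(x,x')$, we obtain $T_3$, then $T_2$, then $T_1$. With $U_jf=f\circ T_j$, equation (9) becomes
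$$\mathcal PU_1=U_2\mathcal P',\qquad\mathcal PU_2=U_3\mathcal P',\qquad(\mathcal PU_3f)(x)=(\mathcal P'f)(x'). \tag{10}$$

We next show that $T_1$ and $T_2$ preserve measure. For $j=1,2$, equation (10) shows that $T_j^*\mu'=J_j\mu$ with $J_j$ continuous and positive, and that
$$p_t(y,z)=p_t'(T_{j+1}y,T_jz)\,J_j(z).$$
Put $\vartheta=T_3T_1^{-1}$, $\alpha=J_1\circ T_1^{-1}$ and $\beta=1/(J_2\circ T_2^{-1})$. The symmetry of the two kernels gives
$$p_t'(\vartheta y,z)=\alpha(y)\,\beta(z)\,p_t'(y,z)\qquad\text{for }y,z\in\mathcal M'. \tag{11}$$
Iterating (11) yields
$$\frac{p_t'(\vartheta^ny,z_1)}{p_t'(\vartheta^ny,z_2)}=\Big(\frac{\beta(z_1)}{\beta(z_2)}\Big)^n\,\frac{p_t'(y,z_1)}{p_t'(y,z_2)}.$$
By compactness, the left side is bounded in $n$. So $\beta$ is constant, and $J_2=1$ because both measures have mass one. Integrating (11) in $z$ then gives $J_1=1$.

Thus $U_1$ and $U_2$ are unitary. The first identity in (10) gives $(\mathcal P')^2=U_1^*\mathcal P^2U_1$. By uniqueness of positive square roots, $\mathcal PU_1=U_1\mathcal P'$. Since $\mathcal P'$ has dense range, the identities in (10) now give, in turn, $T_2=T_1$, $T_3=T_1$ and $T_1x=x'$.

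By the definition of $T_1$, we have $\mathcal PF=U_1\mathcal P'F'=\mathcal PU_1F'$. As $\mathcal P$ is injective, $F=F'\circ T_1$.

Finally, functional calculus shows that $U_1$ intertwines the two heat semigroups at all times. So $p_s(y,z)=p_s'(T_1y,T_1z)$ for every $s>0$, and (1) shows that $T_1$ is an isometry (compare Arendt et al., 2012). ∎
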